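\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cZ{\mathcal Z}
\def\cH{\mathcal H}
\def\cI{\mathcal I}
\def\zh{\widehat z}
\def\eps{\varepsilon}

\begin{document}
\title{Conditional sampling for max-stable random fields\\ of low spectral dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Stoev showed that the conditional law of a spectrally discrete max-stable model factorizes, which makes exact sampling fast. We prove a factorization theorem for arbitrary spectral measures and show that Hausdorff dimension controls its complexity. Below dimension one, the observations determine the hitting scenario. Below dimension two, the scenario is a random matching. For spectral measures on finitely many regular curves, including those of the usual moving maxima processes on the line, we give an exact sampler whose expected running time over data from the model is polynomial, with universal constants. In dimension two, worst-case conditional sampling is NP-hard, even approximately.
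\end{abstract}

\section{Introduction}

\subsection{Motivation}

A max-stable field is the pointwise maximum of a Poisson family of functions. To predict it from observations $X_1,\dots,X_n$, one has to decide which observations were produced by the same function. This partition of the sites is the \emph{hitting scenario}. The number of possible scenarios grows faster than exponentially in $n$.

Wang and Stoev \cite{WS} removed this obstacle for the max-linear model $X_i=\max_{j\le p}a_{i,j}Z_j$. Their Theorems 1 and 2 show that, almost surely, the data divide the sites into classes and the conditional law is a product over these classes. They left the spectrally continuous case open.

Dombry and Eyi-Minko \cite{DE} then found the conditional law of every continuous max-infinitely divisible process. In their formula the probability of a scenario is an abstract Radon--Nikodym derivative, which becomes an explicit product when the exponent measure has a Lebesgue density. For such models Dombry, Eyi-Minko and Ribatet \cite{DER} draw the scenario with a Gibbs sampler. Oesting and Schlather \cite{OS} computed the scenario probabilities of mixed moving maxima on the line, whose exponent measures are singular. None of these works provides an exact polynomial-time sampler for a spectrally continuous model.

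We ask how far the factorization and the efficient algorithm of \cite{WS} extend. The answer depends on the dimension of the spectral measure.
\begin{itemize}
\item For every model, the data determine classes of sites, and the scenario merges these classes according to a product law. If the spectral measure lives on a set of zero $k$-dimensional Hausdorff measure, at most $k$ classes merge at a time (Theorem~\ref{thm:fact}). The case $k=1$ contains the factorization of \cite{WS}. The case $k=2$ gives a random matching.
\item For spectral measures on finitely many regular curves, the matching has explicit weights (Theorem~\ref{thm:curve}). It can be drawn exactly in expected polynomial time (Theorem~\ref{thm:alg}), with no assumption on the size of these weights.
\item For spectral measures made of atoms and triangles, conditional sampling is NP-hard in the worst case (Theorem~\ref{thm:hard}).
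\end{itemize}
Section~\ref{sec:ex} treats moving maxima on the line and the planar Smith model, without discretization. The theorems are proved in Section~\ref{sec:proofs}. The Appendix states the results that we take from the literature.

\subsection{Poisson Representations: a Brief Review}

Let $(S,\nu)$ be a $\sigma$-finite standard Borel space, and let $a_1,\dots,a_n:S\to[0,\infty)$ and $h:S\times(0,\infty)\to[0,\infty)$ be measurable. Let $\Phi$ be a Poisson process on $S\times(0,\infty)$ with intensity $\Lambda(du,dz)=h(u,z)\,\nu(du)\,dz$. Put
\begin{equation}\label{eq:model}
 f_i(u,z)=z\,a_i(u),\qquad X_i=\sup_{\zeta\in\Phi}f_i(\zeta),\qquad i\in[n]=\{1,\dots,n\}.
\end{equation}
Every $\alpha$-Fr\'echet max-stable vector has this form, with $h=\alpha z^{-\alpha-1}$ \cite{dH}. So does the max-linear model of \cite{WS}, in which the $Z_j$ are independent with arbitrary densities. For that model, take counting measure on $S=[p]$ and $h(j,z)=f_{Z_j}(z)/F_{Z_j}(z)$ where $F_{Z_j}(z)>0$, with $h=0$ elsewhere. Then $Z_j$ is the height of the highest point above $j$. The field at unobserved sites is a function of $\Phi$, so our aim is to sample $\Phi$ given $X$.

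\medskip
\noindent\textbf{Assumption A.} Each $X_i$ is almost surely positive and finite, with a continuous distribution function.
\medskip

On $(0,\infty)$, the image of $\Lambda$ under $f_i$ has density and tail
\[
 m_i(y)=\int_{\{a_i>0\}}\frac{h(u,y/a_i(u))}{a_i(u)}\,\nu(du),\qquad \overline m_i(y)=\int_y^\infty m_i(t)\,dt,
\]
and $\P(X_i\le y)=e^{-\overline m_i(y)}$. Let $b_i=\inf\{y>0:\overline m_i(y)<\infty\}$. Under Assumption A, $\overline m_i(X_i)$ is standard exponential, and almost surely $X_i>b_i$ and $0<m_i(X_i)<\infty$.

Only finitely many points exceed a level above $b_i$, and there are no ties. Hence the supremum in \eqref{eq:model} is attained at exactly one point, the \emph{extremal point} of site $i$. As in \cite{DE}, the hitting scenario $\Pi$ is the partition of $[n]$ that puts two sites in one block when they have the same extremal point. We write $\zeta_B$ for the extremal point of a block $B$.

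A set $\Gamma$ is a \emph{spectral set} if $a(u)/\|a(u)\|_\infty\in\Gamma$ for $\nu$-almost every $u$ with $a(u)\ne0$. In the max-stable case, this says that $\Gamma$ carries the spectral measure. We write $\cH^k$ for $k$-dimensional Hausdorff measure.

\section{Conditional Probability in Poisson Models}

\subsection{Intuition and General Theory}

For $x\in(0,\infty)^n$, the upper bounds and hitting sets of \cite{WS} become
\[
 \zh(u)=\min_i \frac{x_i}{a_i(u)},\qquad H(u)=\{i:\ a_i(u)>0,\ a_i(u)\zh(u)=x_i\}.
\]
Let $V(x)=\Lambda\{z\ge\zh(u)\}$, and let $\Phi_x$ be a Poisson process whose intensity is $\Lambda$ restricted to $\{z<\zh(u)\}$.

\begin{Example}
Let $n=3$ and $h=z^{-2}$, and let $S$ consist of two intervals. On the first, $a(u)=(1,u,u^2)$ with $1/2<u<2$. On the second, $a=(1,3,0)$.
\begin{itemize}
\item[(i)] On the event $X_2=3X_1$, the scenario is almost surely $\{1,2\},\{3\}$.
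\item[(ii)] On the event $X_2^2=X_1X_3$, it is almost surely $\{1,2,3\}$.
\item[(iii)] For $x$ near $(1,1,3/2)$, the set $H(u)$ runs through $\{1\}$, $\{1,2\}$, $\{2\}$, $\{2,3\}$, $\{3\}$ along the first interval. The possible scenarios are the three matchings of the path $1-2-3$.
\end{itemize}
\end{Example}

In (i) and (ii), the data satisfy a relation that distinct Poisson points would not produce. The next definition detects all such relations, without any smoothness.

For nonempty $B\subset[n]$, let $\Lambda_B$ be the image of $\Lambda$ under $f_B=(f_i)_{i\in B}$, restricted to $\prod_{i\in B}(b_i,\infty)$. It is locally finite there. Let $\Lambda_B(x,\delta)$ be the mass of the closed cube with centre $x_B$ and radius $\delta$. A partition $\sigma$ of $[n]$ \emph{splits} $x$ if
\[
 \limsup_{\delta\downarrow0}\ \frac{\P(\|X-x\|_\infty\le\delta)}{\prod_{B\in\sigma}\Lambda_B(x,\delta)}<\infty ,
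\]
where the ratio is infinite if its denominator vanishes. Let $\cI(x)$ be the common refinement of all partitions that split $x$. Its parts are the \emph{classes} of $x$.

Fix a disintegration $K_B(x_B,\cdot)$ of $\Lambda$ given $f_B=x_B$, and put
\[
 q_B(x)=K_B\big(x_B,\{f_j<x_j\text{ for all }j\notin B\}\big).
\]
For a union $B$ of classes, define
\begin{equation}\label{eq:w}
 w_B(x)=q_B(x)\,\lim_{\delta\downarrow0}\frac{\Lambda_B(x,\delta)}{\prod_{I\in\cI(x),\,I\subset B}\Lambda_I(x,\delta)}.
\end{equation}

\begin{Thm}\label{thm:fact}
Under Assumption A, the following hold for $\P^X$-almost every $x$.
\begin{itemize}
\item[(i)] The limits in \eqref{eq:w} exist and are finite. Given $X=x$, every block of $\Pi$ is a union of classes, and for partitions $\pi$ of this kind,
\[
 \P(\Pi=\pi\mid X=x)\ \propto\ \prod_{B\in\pi}w_B(x).
\]
\item[(ii)] Given $X=x$ and $\Pi=\pi$, the points $\zeta_B$ are independent, and $\zeta_B$ has law $K_B(x_B,\cdot)$ conditioned on $\{f_j<x_j,\ j\notin B\}$. The remaining points form an independent copy of $\Phi_x$.
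\item[(iii)] If some spectral set has $\cH^k(\Gamma)=0$ for an integer $k\ge1$, then, given $X=x$, no block of $\Pi$ contains more than $k$ classes.
\end{itemize}
\end{Thm}

Part (ii) is due to Dombry and Eyi-Minko \cite{DE} and is included for completeness. Parts (i) and (iii) are the new assertions.

If $\cH^1(\Gamma)=0$, then $\Pi=\cI(X)$ almost surely, and the extremal points of the classes are conditionally independent given $X$. So the factorization of \cite{WS} extends from finite spectral sets to all sets of zero length.

If $\cH^2(\Gamma)=0$, the scenario is a matching $M$ on the classes $I_1,\dots,I_r$. With $w_s=w_{I_s}$ and $w_{st}=w_{I_s\cup I_t}$, its law is the \emph{monomer--dimer} law
\begin{equation}\label{eq:md}
 \P(M\mid X=x)=\frac1{\cZ}\prod_{st\in M}w_{st}\prod_{s\text{ unmatched}}w_s ,
\end{equation}
where $\cZ$ is the normalizing constant.

\subsection{Conditional Sampling: Polynomial Time and Its Limits}

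The classes and weights above are defined by limits. For an algorithm we need a family of models in which they can be computed.

\medskip
\noindent\textbf{Assumption B.} $S$ is a disjoint union of $p$ open intervals, called \emph{pieces}, and $\nu$ is Lebesgue measure. On each piece, every $a_i$ is either identically zero or positive and $C^1$. The ratio of two positive ones is either constant or has a nowhere vanishing derivative.
\medskip

A piece on which $a$ is constant represents an atom of the spectral measure. On each piece, constancy of the ratio divides the sites with $a_i>0$ into \emph{groups}. Given $x$, we use the following terms.
\begin{itemize}
\item Link $i$ and $j$ if, on some piece, they lie in one group and $a_i/a_j=x_i/x_j$. The connected components are the \emph{bundles}. The least element of a bundle is its \emph{leader}.
\item A point $u$ is \emph{clean} if the groups of its piece cut $H(u)$ into whole bundles. The number of these bundles is the \emph{order} of $u$.
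\item The \emph{rigid blocks} are the maximal sets among the $H(u)$ with $u$ clean of order at least three. The bundles outside the rigid blocks are \emph{free}. We list them as $P_1,\dots,P_r$, with leaders $i_1<\dots<i_r$.
\end{itemize}
For a union $B$ of bundles, define a measure $\kappa_B$ on $U_B=\{u\text{ clean}:H(u)=B\}$ as follows. If $B$ is one bundle with leader $i$, let
\begin{equation}\label{eq:k1}
 \kappa_B(du)=\frac{h(u,\zh(u))}{a_i(u)}\,du.
\end{equation}
Otherwise let $i<j$ be the two least leaders in $B$. Then $U_B$ has at most one point in each piece, and we let
\begin{equation}\label{eq:k2}
 \kappa_B(\{u\})=\frac{h(u,\zh(u))}{\zh(u)\,|a_ia_j'-a_ja_i'|(u)}.
\end{equation}
Put $\omega_B=\kappa_B(U_B)$, $\omega_s=\omega_{P_s}$ and $\omega_{st}=\omega_{P_s\cup P_t}$.

\begin{Thm}\label{thm:curve}
Under Assumptions A and B, the following holds for $\P^X$-almost every $x$. Given $X=x$, the scenario consists of the rigid blocks and a matching of the free bundles. The matching has law \eqref{eq:md} with the weights $\omega_s,\omega_{st}$. Given the scenario, $\zeta_B=(u_B,\zh(u_B))$, where the $u_B$ are independent with laws $\kappa_B/\omega_B$. The remaining points form an independent copy of $\Phi_x$.
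\end{Thm}

For mixed moving maxima, these probabilities, including the special treatment of triple intersections, go back to Oesting and Schlather \cite{OS}. Our main concern is the cost of sampling.

The Jerrum--Sinclair chain \cite{JS} samples matchings in time polynomial in the largest \emph{activity} $\omega_{st}/(\omega_s\omega_t)$. In our models this ratio has no bound in terms of $n$ and $p$. We therefore enlarge the weights $\omega_s$ and correct by rejection. Adding artificial weight is a familiar device for matchings (see \cite{JSV}). The new point is a choice that bounds every activity for every $x$, while costing only a constant factor on average.

\medskip
\noindent\textbf{Algorithm.}
\begin{enumerate}
\item Compute the bundles, the rigid blocks and the weights $\omega_s,\omega_{st}$.
\item With $\eps=1/(2pn^2)$ and $\mu_s=m_{i_s}(x_{i_s})$, put
\[
 d_s=\eps\Big(\mu_s+\sum_{t<s}\frac{\omega_{st}}{\mu_t}\Big),\qquad
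 \lambda_{st}=\frac{\omega_{st}}{(\omega_s+d_s)(\omega_t+d_t)},\qquad
 \lambda'_{st}=\lambda_{st}\vee n^{-2}.
\]
\item Draw a matching $M$ on $\{1,\dots,r\}$ exactly, with probability proportional to $\prod_{st\in M}\lambda'_{st}$, using (R2) and (R3) of the Appendix.
\item Accept $M$ with probability
\[
 \prod_{st\in M}\frac{\lambda_{st}}{\lambda'_{st}}\prod_{s\text{ unmatched}}\frac{\omega_s}{\omega_s+d_s}.
\]
Otherwise return to Step 3.
\item Draw the extremal points as in Theorem~\ref{thm:curve}.
\end{enumerate}
To complete the sample, add the points of an unconditional copy of $\Phi$ that satisfy $z<\zh(u)$.

As in \cite{WS}, we compute with exact real numbers. The pieces and their groups are part of the input. We charge unit cost for arithmetic, comparisons, uniform random numbers and the following one-dimensional tasks on a piece: evaluating $a_i$, $a_i'$ and $h$; solving $a_i/a_j=c$; and integrating or sampling the density $h(u,y/a_i(u))/a_i(u)$ on an interval.

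\begin{Thm}\label{thm:alg}
Under Assumptions A and B, for $\P^X$-almost every $x$, the Algorithm terminates almost surely and its output has exactly the conditional law of $(\Pi,(\zeta_B))$ given $X=x$. All the $\lambda'_{st}$ lie in $[n^{-2},4p^2n^4]$. When the input is $X$, the expected number of executions of Step 3 is at most $2\sqrt e<4$, and the expected running time is at most $C(np)^C$. Here $C$ is an absolute constant, independent of $a_1,\dots,a_n$ and $h$.
\end{Thm}

\begin{Rem}
The expectation is taken over both the data and the algorithm. By Markov's inequality, the conditional expected time is at most $C(np)^C/\delta$ outside a set of data of probability $\delta$. The exponent supplied by \cite{JS} is large, and we make no claim of practical speed.
\end{Rem}

If the weights are given and a small error is allowed, a recent preprint \cite{OAI} yields a worst-case bound for the law \eqref{eq:md}, and hence for all models with $\cH^2(\Gamma)=0$. Nothing else in this paper depends on that preprint.

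\begin{Prop}\label{prop:worst}
Assume (R5). Given nonnegative rational weights with $\cZ>0$, the law \eqref{eq:md} can be sampled within total variation distance $\delta$ in time polynomial in the input length and $1/\delta$.
\end{Prop}
\begin{proof}
The reductions are standard. Multiplying each $w_s$ by $D$ and each $w_{st}$ by $D^2$, for a common denominator $D$, we may assume that the weights are integers. Add $k$ new vertices, each joined to every $s$ by an edge of weight $w_s$. The weighted number of perfect matchings is then $k!$ times the contribution to $\cZ$ of the matchings with $k$ unmatched vertices.

To remove a weight $w\ge2$, take an acyclic digraph of size $O(\log w)$ with exactly $w$ paths between the two ends of the edge. Split each inner vertex into adjacent ``in'' and ``out'' copies, and forget the orientation. This gadget has $w$ perfect matchings with both ends present, one with neither, and none with exactly one.

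So (R5) approximates $\cZ$ for the graph and for all its induced subgraphs. As in \cite{JVV}, we now decide the vertices one at a time, using estimates with relative error $O(\delta/r)$ and failure probability $O(\delta/r^2)$.
\end{proof}

No such bound survives in dimension two. Let $\mathcal C$ be a family of three-element subsets of $[n]$ in which each site occurs at most three times. Take $h=z^{-2}$. Let $S$ consist of a unit atom at each coordinate vector and, for each $\{i,j,l\}\in\mathcal C$, the triangle spanned by the three corresponding coordinate vectors, with measure $du_i\,du_j$. Let $a(u)=u$. This $1$-Fr\'echet model has a spectral set of finite $\cH^2$ measure.

\begin{Thm}\label{thm:hard}
There is an absolute constant $R$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples $\Pi$ given $X=x$ within total variation distance $1/4$ for every $\mathcal C$ and almost every $x\in[R,2R]^n$. Here the algorithm reads the binary digits of $x$ on demand.
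\end{Thm}

The box $[R,2R]^n$ has positive probability, and on it the nonzero block weights are explicit and lie between absolute constants. Theorem~\ref{thm:hard} is a worst-case statement. We do not know whether dimension two is hard for typical data.

\section{Examples}\label{sec:ex}

\subsection{Max-Linear Models and Moving Maxima}

In the max-linear model, represent column $j$ by a piece of length one on which $a$ is constant. Every clean point then has order one, so there are no rigid blocks and no matched pairs. By \eqref{eq:k1}, a bundle $P$ chooses a column $j$ with $H(j)=P$ with probability proportional to $\zh_jf_{Z_j}(\zh_j)/F_{Z_j}(\zh_j)$. Up to a common factor, this is the weight $w_j^{(s)}$ in \cite[Theorem 2]{WS}.

Next, let $S$ consist of finitely many copies of $\R$, with $h=z^{-2}$ and $a_i(u)=\phi_g(t_i-u)$ on the $g$-th copy. Suppose that each integrable shape $\phi_g$ has finitely many breakpoints, between which it is either zero or positive and smooth with a rational logarithmic derivative. This covers Gaussian, Laplace, Student and piecewise polynomial shapes.

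For each pair of sites, $(\log(a_i/a_j))'$ has a bounded number of isolated zeros. Cutting the lines at these zeros and at the breakpoints gives Assumption B with $p=O(n^2)$. Theorem~\ref{thm:alg} thus provides exact conditional samples of these spectrally continuous processes in expected time polynomial in $n$, wherever the sites lie.

\subsection{The Continuous Smith Model}

After a linear change of coordinates and a rescaling, the planar Smith model, which is discretized in \cite{WS}, has $S=\R^2$, $h=z^{-2}$ and $a_i(u)=e^{-|u-t_i|^2/2}$. Its spectral set is a surface. Planarity still allows a large saving over enumeration of the scenarios.

\begin{Prop}
Suppose that no three sites are collinear, and charge unit cost for Gaussian integrals over polygons and segments. For $\P^X$-almost every $x$, the law of $\Pi$ given $X=x$ can be sampled exactly in $2^{O(\sqrt n)}$ operations.
\end{Prop}
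\begin{proof}
With $v=\log z-|u|^2/2$, we have $\log f_i=v+\langle u,t_i\rangle-|t_i|^2/2$. Hence $\Lambda_B$ has a Lebesgue density when $|B|\le3$, whereas any four of the $\log f_i$ satisfy a fixed affine relation.

On the event that four sites do not all share an extremal point, their values have a joint density, by Lemma~\ref{lem:mecke} below. So they almost surely do not lie in a common $H(u)$. Every block is a set $H(u)$, and three sites of $H(u)$ determine $u$. Thus the blocks with at least four sites are exactly the sets $H(u)$ of that size.

By Lemma~\ref{lem:mecke} and the coarea formula, the partition of the other sites has a product law with weights
\[
 \frac1{J_B}\int_{\{H(u)=B\}}\frac{\cH^{3-|B|}(du)}{\zh(u)},\qquad |B|\le3.
\]
Here $J_B$ equals $1$, $|t_j-t_i|$ or $|\det(t_j-t_i,t_l-t_i)|$ when $B$ is $\{i\}$, $\{i,j\}$ or $\{i,j,l\}$.

The sets $\{u:i\in H(u)\}$ form a power diagram \cite{Au}. Blocks of positive weight are therefore vertices, edges or triangles of its planar dual. That graph has a tree decomposition of width $O(\sqrt n)$, computable in polynomial time from planar separators \cite{LT}. Each candidate block is a clique, so we can assign it to one bag containing it. Dynamic programming over the subset of each bag already covered computes the normalizing constant in $2^{O(\sqrt n)}$ operations. A backward pass gives an exact sample.
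\end{proof}

\section{Proofs of Theorems \ref{thm:fact}--\ref{thm:hard}}\label{sec:proofs}

We begin with a form of the basic computation in \cite{DE}. For $T\subset[n]$, let $\Pi_T$ be the partition that $\Pi$ induces on $T$, and let $\Phi^-$ be $\Phi$ with the extremal points of the sites in $T$ removed.

\begin{Lem}\label{lem:mecke}
Let $\pi$ be a partition of $T$, and fix $x_j>0$ for $j\notin T$. For measurable $G\ge0$,
\begin{multline*}
 \E\big[G((\zeta_B)_{B\in\pi},\Phi^-);\ \Pi_T=\pi,\ X_j<x_j\text{ for }j\notin T\big]\\
 =\int e^{-V(x)}\,\E G((\zeta_B),\Phi_x)\prod_{B\in\pi}\mathbf 1\{f_j(\zeta_B)<x_j,\ j\notin B\}\,\Lambda(d\zeta_B).
\end{multline*}
Inside the integral $x_B=f_B(\zeta_B)$, and $e^{-V(x)}=0$ if a coordinate of $x$ vanishes.
\end{Lem}
\begin{proof}
Up to a null set, the event occurs exactly when $\Phi$ contains distinct points $\zeta_B$ that satisfy the indicators, with all its other points in $\{z<\zh(u)\}$. Such a tuple is unique. Apply the multivariate Mecke formula \cite[Theorem 4.4]{LP}. The process $\Phi$ lies in $\{z<\zh(u)\}$ with probability $e^{-V(x)}$, and given this event it has the law of $\Phi_x$.
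\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fact}]
For a partition $\sigma$, put $\Lambda_\sigma=\bigotimes_{B\in\sigma}\Lambda_B$. Take $T=[n]$ in Lemma~\ref{lem:mecke} and disintegrate each factor. This gives (ii), together with
\begin{equation}\label{eq:joint}
 \P(X\in dx,\ \Pi=\pi)=e^{-V(x)}\prod_{B\in\pi}q_B(x)\ \Lambda_\pi(dx).
\end{equation}
Let $A_\sigma$ be the set of points split by $\sigma$. By (R1), its complement is $\Lambda_\sigma$-null, and the restriction of $\P^X$ to $A_\sigma$ is absolutely continuous with respect to $\Lambda_\sigma$. In particular, \eqref{eq:joint} shows that $\Pi$ splits $X$ almost surely.

We use two facts about a finite measure $\rho\ll\Lambda_\sigma$, with marginals $\rho_J$.
\begin{itemize}
\item[(a)] $\rho\ll\bigotimes_{B\in\sigma}\rho_B$. Indeed, the product of the marginal densities is positive $\rho$-almost everywhere.
\item[(b)] $\rho_J\ll\bigotimes_{B\in\sigma,\,B\cap J\ne\emptyset}\Lambda_{B\cap J}$ for every $J$. To see this, replace each $\Lambda_B$ by an equivalent probability measure. Its marginal on $B\cap J$ is absolutely continuous with respect to $\Lambda_{B\cap J}$.
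\end{itemize}
Let $\rho$ be the restriction of $\P^X$ to $A_\sigma\cap A_\tau$. Apply (a) for $\sigma$, and then (b) for $\tau$ to each $\rho_B$. We obtain $\rho\ll\Lambda_{\sigma\wedge\tau}$, where $\sigma\wedge\tau$ is the common refinement. Hence $\rho$ is carried by $A_{\sigma\wedge\tau}$. So the partitions that split $X$ are almost surely closed under common refinement. Therefore $\cI(X)$ almost surely splits $X$ and refines $\Pi$.

Fix a partition $\cI$ and let $D_\cI=\{x\in A_\cI:\cI(x)=\cI\}$. On this set $\P^X\ll\Lambda_\cI$. Let $\pi$ be coarser than $\cI$. For $B\in\pi$, write the Lebesgue decomposition
\[
 \Lambda_B=g_B\cdot\bigotimes_{I\in\cI,\,I\subset B}\Lambda_I+\text{(a singular measure)}.
\]
By (R1), $g_B$ is almost everywhere the limit in \eqref{eq:w}. Insert these decompositions into \eqref{eq:joint} and expand. A term with a singular factor is carried by a $\Lambda_\cI$-null set, so it contributes nothing on $D_\cI$. Thus, on $D_\cI$,
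\[
 \P(X\in dx,\ \Pi=\pi)=e^{-V(x)}\prod_{B\in\pi}w_B(x)\ \Lambda_\cI(dx).
\]
The dominating measure does not depend on $\pi$, and (i) follows.

For (iii), let $J$ consist of $k+1$ sites in distinct parts of $\cI$. By (b), the law of $X_J$ on the event $X\in D_\cI$ is absolutely continuous with respect to $\bigotimes_{j\in J}\Lambda_{\{j\}}$, and hence with respect to Lebesgue measure on $\R^{k+1}$. If $J$ lies in one block, then almost surely $X_J$ belongs to the cone $\{t\gamma_J:t>0,\ \gamma\in\Gamma\}$.

This cone is Lebesgue-null. Indeed, cover $\Gamma$ by sets of diameters at most $\delta_l\in(0,1]$, with $\sum_l\delta_l^k$ arbitrarily small. For fixed $t_0$, the part of the cone with $t\le t_0$ lying over the $l$-th set is covered by $O(1/\delta_l)$ cubes of side $O(\delta_l)$. Their total volume is $O(\delta_l^k)$. There are finitely many choices of $\cI$ and $J$, so (iii) follows.
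\end{proof}

In the next three lemmas, Assumptions A and B are in force.

\begin{Lem}\label{lem:type}
Almost surely:
\begin{itemize}
\item[(i)] the bundles of $X$ are the sets into which each block $B$ of $\Pi$ is cut by the groups of the piece of $\zeta_B$;
\item[(ii)] the rigid blocks of $X$ are the blocks of $\Pi$ that contain at least three bundles.
\end{itemize}
\end{Lem}
\begin{proof}
We have $\Lambda\{f_l=c\}=0$ for every $c>0$. By the Mecke formula, for a fixed measurable $\psi$, almost surely
\begin{equation}\label{eq:null}
 \text{no points }\zeta,\zeta',\zeta''\in\Phi\text{ with }\zeta\notin\{\zeta',\zeta''\}\text{ satisfy }f_l(\zeta)=\psi(\zeta',\zeta'')>0.
\end{equation}

(i) Sites $i$ and $j$ are linked exactly when $X_i/X_j$ belongs to a certain finite set. If their extremal points differ, \eqref{eq:null} excludes this. If they share an extremal point $(u,z)$ but lie in different groups of its piece, then strict monotonicity of $a_i/a_j$ confines $u$ to a finite set, which has probability zero. If they share an extremal point and a group, they are linked.

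(ii) If $\zeta_B=(u,z)$, then $z=\zh(u)$ and $H(u)=B$, and $u$ is clean by (i). Conversely, let $u$ be clean and let $i,j,l$ lie in three distinct bundles of $H(u)$. On the piece of $u$, the ratio $X_i/X_j$ determines $u$. So $X_l$ is a function of $(X_i,X_j)$, and this function depends only on the piece and the three indices.

By \eqref{eq:null}, the extremal point of $l$ is that of $i$ or that of $j$. The same holds after permuting $i,j,l$, so the three extremal points coincide. Thus every $H(u)$ with $u$ clean of order at least three lies in a single block. This proves (ii).
\end{proof}

A \emph{type} $\theta$ on $T\subset[n]$ is a partition of $T$ into bundles, together with a family of disjoint rigid sets, each a union of at least three bundles. The other bundles are free. The process $\Phi$ has a type $\theta_T(\Phi)$, obtained by applying the descriptions in Lemma~\ref{lem:type} to $\Pi_T$. That lemma says that $\theta_{[n]}(\Phi)$ almost surely equals the type $\theta(X)$ computed from the data.

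For any type $\theta$ and any $x\in(0,\infty)^n$, define $U_B$, $\kappa_B$ and $\omega_B$ as before, with the bundles of $\theta$ in place of those of $x$. Let $W_\theta(x)$ be the product of the $\omega_B$ over the rigid sets. Let $\cZ_\theta(x)$ be the normalizing constant in \eqref{eq:md} for the free bundles and the weights $\omega$.

We also need reference measures.
\begin{itemize}
\item For a set $P$ with least element $i$, let $\mathcal R_P$ be the finite set of vectors $a_P/a_i$ arising from pieces on which $P$ lies in one group. Let $\rho_P$ be the sum, over $v\in\mathcal R_P$, of the images of Lebesgue measure on $(0,\infty)$ under $y\mapsto yv$.
\item For a rigid set $B$ with least leaders $i<j$, consider the pieces that cut $B$ into its bundles. Each gives at most one vector $f_B(u,z)$ with prescribed $(f_i,f_j)=(y,y')$. Let $\rho_B$ be the counting measure of the set of these vectors, integrated against $dy\,dy'$.
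\end{itemize}
Let $\rho_\theta$ be the product of these measures over the free bundles and the rigid sets.

\begin{Lem}\label{lem:dens}
For a type $\theta$ on $T$ and fixed $x_j>0$, $j\notin T$,
\begin{equation}\label{eq:dens}
 \P\big(X_T\in dx_T,\ \theta_T(\Phi)=\theta,\ X_j<x_j\text{ for }j\notin T\big)
 =e^{-V(x)}W_\theta(x)\cZ_\theta(x)\,\rho_\theta(dx_T).
\end{equation}
\end{Lem}
\begin{proof}
On this event, each block $B$ of $\Pi_T$ is a rigid set, a free bundle, or a union of two free bundles $P,P'$. In the last case put $\rho_B=\rho_P\otimes\rho_{P'}$. Apply Lemma~\ref{lem:mecke}, restricting each $\zeta_B=(u,z)$ to the pieces that cut $B$ into the bundles of $\theta$.

If $B$ is one bundle, substitute $y=za_i(u)$ for $z$. Otherwise substitute $(y,y')=(za_i(u),za_j(u))$. This map is injective on each piece and has Jacobian $z|a_ia_j'-a_ja_i'|$. In both cases, the conditions that $f_B=x_B$ and $f_l<x_l$ for $l\notin B$ say exactly that $z=\zh(u)$ and $H(u)=B$. So the factor for $B$ in Lemma~\ref{lem:mecke} becomes
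\begin{equation}\label{eq:factor}
 \rho_B(dx_B)\,\kappa_B(du),\qquad \zeta_B=(u,\zh(u)).
\end{equation}
The product of the $\rho_B$ is $\rho_\theta$ for every matching of the free bundles. Integrating over the $u$'s and summing over the matchings gives \eqref{eq:dens}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Take $T=[n]$ in the preceding proof and keep the test function $G$. By \eqref{eq:factor}, on the event $\theta_{[n]}(\Phi)=\theta$, the joint law of $X$, the scenario $\pi$, the positions $u_B$ and the remaining points is
\[
 e^{-V(x)}\rho_\theta(dx)\prod_{B\in\pi}\kappa_B(du_B)\ \P(\Phi_x\in\cdot\,).
\]
By Lemma~\ref{lem:type}, the type is almost surely a function of $X$. Conditioning on $X=x$ gives the result.
\end{proof}

The following estimate is the key to Theorem~\ref{thm:alg}. Write $\cZ(x)=\cZ_{\theta(x)}(x)$, and let $\cZ'(x)$ be the same sum with each $\omega_s$ replaced by $\omega_s+d_s$. The proof interprets the extra terms as ways of raising some coordinates of a sample from the model.

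\begin{Lem}\label{lem:pad}
$\E[\cZ'(X)/\cZ(X)]\le2$.
\end{Lem}
\begin{proof}
\emph{Step 1: a bound on $d_s$.} For $i\ne j$, let $m_{ij}(y,y')$ be the sum of $h(u,z)/(z|a_ia_j'-a_ja_i'|(u))$ over the solutions of $(za_i(u),za_j(u))=(y,y')$ in pieces where $i$ and $j$ lie in different groups. Substituting $y=y'a_i(u)/a_j(u)$ on each such piece gives
\[
 \int_0^\infty m_{ij}(y,y')\,dy\le m_j(y')\qquad\text{for every }y'>0.
\]
Put $c_{ij}(y,y')=m_{ij}(y,y')/m_j(y')$ if $0<m_j(y')<\infty$, and $c_{ij}(y,y')=0$ otherwise. Then $\int c_{ij}(y,y')\,dy\le1$. By \eqref{eq:k2}, $\omega_{st}\le m_{i_si_t}(x_{i_s},x_{i_t})$. So, for $\P^X$-almost every $x$, a free bundle with leader $i=i_s$ satisfies
\begin{equation}\label{eq:Delta}
 d_s\le\Delta_i(x):=\eps\Big(m_i(x_i)+\sum_{j<i}c_{ij}(x_i,x_j)\Big).
\end{equation}

\emph{Step 2: encoding a bundle by a piece.} For a piece $k$, a site $i$ and $y>0$, define a vector $\varphi^{k,i,y}$ as follows. Its $j$-th coordinate is $ya_j/a_i$ if $j$ lies in the group of $i$ on piece $k$, and is zero otherwise. If $a_i=0$ on the piece, it is the zero vector.

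If $\cZ(x)>0$, every free bundle $P$ lies in $H(u)$ for some clean $u$. With $i=\min P$ and $k$ the piece of $u$, we then have
\begin{equation}\label{eq:code}
 \varphi^{k,i,x_i}\le x\qquad\text{and}\qquad P=\{j:\varphi^{k,i,x_i}_j=x_j\}.
\end{equation}
For a family $N$ of disjoint nonempty subsets of $[n]$, let $\chi_N(x)$ be the indicator that every $P\in N$ satisfies \eqref{eq:code} for some $k$.

\emph{Step 3: change of measure.} For $\theta=\theta(x)$, expanding the factors $\omega_s+d_s$ gives
\[
 \cZ'=\sum_N\cZ_{\theta\setminus N}\prod_{P_s\in N}d_s.
\]
Here $N$ runs over families of free bundles, and $\theta\setminus N$ is the type on $T=[n]\setminus\bigcup_{P\in N}P$ obtained by deleting them. Note that $W_{\theta\setminus N}=W_\theta$ and $\rho_\theta=\rho_{\theta\setminus N}\otimes\bigotimes_{P\in N}\rho_P$.

Integrate $\cZ'/\cZ$ against \eqref{eq:dens} for the full set $[n]$. The factor $\cZ$ cancels. By Steps 1 and 2,
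\[
 \E\frac{\cZ'}{\cZ}\le\sum_N\sum_{\theta'}\int\chi_N\prod_{P\in N}\Delta_{\min P}\ e^{-V}W_{\theta'}\cZ_{\theta'}\,
 \rho_{\theta'}(dx_T)\prod_{P\in N}\rho_P(dx_P).
\]
Now $N$ runs over all families of disjoint nonempty sets, and $\theta'$ over all types on the complement $T$. Apply \eqref{eq:dens} again, this time on $T$, and sum over $\theta'$. We obtain
\begin{equation}\label{eq:raise}
 \E\frac{\cZ'}{\cZ}\le\E\sum_N\int\chi_N(x)\,\mathbf 1\{x_j>X_j,\ j\notin T\}
 \prod_{P\in N}\Delta_{\min P}(x)\prod_{P\in N}\rho_P(dx_P),
\end{equation}
where $x_T=X_T$ inside the integral.

\emph{Step 4: counting the terms.} Write $x_P=y_iv_P$, with $i=\min P$ and $v_P\in\mathcal R_P$. Fix $X$, the set $L$ of leaders, and the values $y_i>X_i$ for $i\in L$. To each choice of $(N,(v_P))$ for which the indicators in \eqref{eq:raise} equal one, attach pieces $\mathbf k=(k_i)_{i\in L}\in[p]^L$ satisfying \eqref{eq:code}. We claim that
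\begin{equation}\label{eq:recover}
 x_j=X_j\vee\max_{l\in L,\ l\le j}\varphi_j^{k_l,l,y_l}\qquad\text{for every }j.
\end{equation}
All entries on the right are at most $x_j$. If $j\in T$, then $x_j=X_j$. If $j\in P\in N$, equality is attained at $l=\min P\le j$. This proves the claim.

So $\mathbf k$ determines $x$, and by \eqref{eq:code} it then determines $N$ and the $v_P$. We may therefore bound the sum over $(N,(v_P))$ by the sum over all $\mathbf k\in[p]^L$ of
\[
 \prod_{i\in L}\eps\Big(m_i(y_i)+\sum_{j<i}c_{ij}(y_i,x_j)\Big),
\]
with $x_j$ defined by \eqref{eq:recover}.

The factor with index $i$ involves only the variables $y_l$ with $l\le i$, and its $x_j$'s do not involve $y_i$. Integrate over $y_i>X_i$ in decreasing order of $i$. Each integration contributes at most $\eps(\overline m_i(X_i)+n-1)$. Summing over $\mathbf k$ and $L$, and using $p\eps=1/(2n^2)$, we get
\[
 \E\frac{\cZ'}{\cZ}\le\E\prod_{i=1}^n\Big(1+\frac{\overline m_i(X_i)+n-1}{2n^2}\Big)
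 \le e^{\frac{n-1}{2n}}\,\frac1n\sum_{i=1}^n\E\,e^{\overline m_i(X_i)/(2n)}
 =\frac{e^{\frac12-\frac1{2n}}}{1-\frac1{2n}}.
\]
The second inequality uses $1+t\le e^t$ and convexity. The equality holds because each $\overline m_i(X_i)$ is standard exponential. The last expression decreases in $n$ and equals $2$ at $n=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Almost surely, all the $\mu_s$ are positive and finite. For $t<s$ we have $d_s\ge\eps\omega_{st}/\mu_t$ and $d_t\ge\eps\mu_t$. Hence $\lambda_{st}\le\eps^{-2}=4p^2n^4$.

Let $Y(\lambda)=\sum_M\prod_{st\in M}\lambda_{st}$ and $Q=\prod_s(\omega_s+d_s)$, so that $\cZ'=QY(\lambda)$. One round proposes and accepts $M$ with probability
\[
 \frac1{QY(\lambda')}\prod_{st\in M}\omega_{st}\prod_{s\text{ unmatched}}\omega_s.
\]
By Theorem~\ref{thm:curve}, the output is exact. Given $x$, the number of rounds is geometric with mean $QY(\lambda')/\cZ$.

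Increasing one activity by at most $n^{-2}$ multiplies $Y$ by at most $1+n^{-2}$. There are at most $n^2/2$ activities, so $Y(\lambda')\le\sqrt e\,Y(\lambda)$. The mean number of rounds given $x$ is thus at most $\sqrt e\,\cZ'/\cZ$. By Lemma~\ref{lem:pad}, its average over $X$ is at most $2\sqrt e$.

It remains to count operations. On each piece where $a_i>0$, the set
\[
 \{u:i\in H(u)\}=\bigcap_j\{u:a_j(u)/a_i(u)\le x_j/x_i\}
\]
is an interval, found by solving at most $n-1$ monotone equations. The endpoints of these intervals cut the piece into $O(n)$ points and open intervals, on each of which $H$ is constant. The bundles are found with $O(pn^2)$ comparisons. So Steps 1, 2 and 5 take time polynomial in $np$.

In Step 3 there are at most $n^n$ matchings, each of probability at least $n^{-n}(4p^2n^6)^{-n/2}$. By (R2) and (R3), a round has expected cost polynomial in $np$, uniformly in $x$. Wald's identity completes the proof.
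\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The triangle of $\{i,j,l\}\in\mathcal C$ contributes the density $(f_i+f_j+f_l)^{-4}$ on the corresponding face of the orthant. By Lemma~\ref{lem:mecke}, $\P(\Pi=\pi\mid X=x)$ is proportional to $\prod_{B\in\pi}v_B(x)$, where
\[
 v_B(x)=\sum_{C\in\mathcal C,\,C\supset B}\ \int_{\{0<y_j<x_j,\ j\in C\setminus B\}}
 \Big(\sum_{i\in B}x_i+\sum_{j\in C\setminus B}y_j\Big)^{-4}dy
\]
for $|B|\ge2$. For $B=\{i\}$, the same formula holds with the extra term $x_i^{-2}$.

So $v_B$ vanishes unless $B$ is a singleton or a subset of a member of $\mathcal C$. In those cases it is homogeneous of degree $-|B|-1$, and direct estimation gives
\[
 6^{-4}\le R^{|B|+1}v_B(x)\le2\qquad\text{on }[R,2R]^n.
\]
A partition of positive weight therefore has weight between $6^{-4n}R^{-n-|\pi|}$ and $2^nR^{-n-|\pi|}$. Each site lies in at most ten possible blocks, so there are at most $10^n$ such partitions.

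Let $\eta$ be the constant in (R4). Suppose that $\mathcal C$ has a perfect matching, which is a partition into $n/3$ blocks. A partition of positive weight with $t$ triples has at least $(n-t)/2$ blocks. If $3t\le(1-\eta)n$, this is at least $n/3+\eta n/6$. Hence the conditional probability that the triples of $\Pi$ cover at most $(1-\eta)n$ sites is at most
\[
 \big(20\cdot6^4\,R^{-\eta/6}\big)^n.
\]
This is at most $1/4$ when $R$ is a sufficiently large power of two, chosen independently of $n$ and $\mathcal C$.

Run the supposed sampler with $x$ uniform on $[R,2R]^n$, generating its digits on demand. Accept if the output contains disjoint members of $\mathcal C$ covering more than $(1-\eta)n$ sites. If $\mathcal C$ has a perfect matching, we accept with probability at least $1/2$. In the other case of (R4), we never accept. Thus $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\appendix
\section{Results from the literature}

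\begin{itemize}
\item[(R1)] \emph{Differentiation of measures} \cite[Sections 2.8--2.9]{Fe}. Let $\rho,\mu$ be locally finite Borel measures on an open subset of $\R^d$. Consider the ratio of the $\rho$-mass to the $\mu$-mass of closed cubes centred at $x$ and shrinking to $x$. For $\mu$-almost every $x$, it converges to the finite density of the absolutely continuous part of $\rho$. The restriction of $\rho$ to the set where its upper limit is finite is absolutely continuous with respect to $\mu$.

\item[(R2)] \emph{Jerrum and Sinclair} \cite[Section 4]{JS}. For a graph with positive edge weights $\lambda_e$, there is a lazy reversible Markov chain on its matchings with stationary law proportional to $\prod_{e\in M}\lambda_e$. Each step adds, deletes or shifts at most one edge. The inverse spectral gap is bounded by a fixed polynomial in the number of edges and $1\vee\max_e\lambda_e$.

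\item[(R3)] \emph{G\"obel, Liu, Manurangsi and Pappik} \cite[Theorem 1]{GLMP}. Let a reversible chain on a finite set $\Omega$ have absolute spectral gap $\gamma$ and least stationary probability $\pi_*$. Suppose that its transition matrix can be computed in time polynomial in $|\Omega|$. Then the stationary law can be sampled exactly at an expected cost of $O(\gamma^{-1}\log(|\Omega|/\pi_*))$ steps.

\item[(R4)] \emph{Petrank} \cite{Pe}. There is $\eta>0$ for which the following problem is NP-hard. Given a family of three-element subsets of $[n]$ in which each element occurs at most three times, distinguish the case where it has a perfect matching from the case where every disjoint subfamily covers at most $(1-\eta)n$ elements.

\item[(R5)] \emph{OpenAI} \cite{OAI}, a preprint used only in Proposition~\ref{prop:worst}. A randomized algorithm estimates the number of perfect matchings of any simple graph within relative error $\epsilon$, with failure probability at most $\delta$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.
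\end{itemize}

\end{document}
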